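# Storage Lower Bounds and Optimal Rates for Non-I.I.D. SplitFed Learning with Partial Worker Participation and Auxiliary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated Learning (FL) asks every client to train a whole model. SplitFed Learning (SFL) moves most of that model to a server. In its storage-efficient variants, clients train against small auxiliary networks and the server absorbs their contributions, one after another, into a single model copy. Existing stationarity bounds match those of FL, which suggests that this economy is free. We show that it can be very costly. Consider a smooth single-index model in dimension $d$ with generative exponent $k$. With $\tilde{\mathcal O}(d^2)$ bits of storage it is learnable from $\tilde{\mathcal O}(d)$ clients. We prove that every protocol that keeps $S\ge d$ bits between client visits needs $\tilde\Omega((d^2/S)^{k/2})$ i.i.d. clients, and that $S\le d^{2-\varepsilon}$ forces $\exp(d^{\Omega(\varepsilon)})$ clients for a periodic model. The bounds are unconditional and hold for all one-pass algorithms. For even links and non-i.i.d. clients with intra-client correlation $\rho$, we determine the optimal number of client visits under single-copy storage. It is $\tilde\Theta(\min\{d^{k/2},\,d\rho^{-2(k-1)}\})$, and auxiliary networks attain it without any gradient from the server.

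**Keywords:** SplitFed Learning; Convergence Theory; Memory–Sample Trade-offs; Auxiliary Networks; Single-Index Models

## 1. Introduction

In Federated Learning (FL) [1], a server and a population of clients look for a predictor $F$ that solves

$$\min_F\ \mathbb E_i\,\mathbb E_{(x,y)\sim D_i}\big[(F(x)-y)^2\big], \tag{1}$$

where $D_i$ is the distribution of client $i$. SplitFed Learning (SFL) [2] lightens the clients' work by cutting the model in two. Auxiliary networks [3] spare clients the wait for server gradients. The CSE-FSL algorithm [4] also reduces storage by updating one server-side copy sequentially. Talebi [5] analyzed this algorithm with non-i.i.d. data and partial participation. That work gives $\mathcal O(1/\sqrt T)$ stationarity bounds for each half of the model after $T$ rounds, and observes that more clients or local steps may bring no speed-up.

Stationarity does not tell us whether anything has been learned, and the analysis of one algorithm does not tell us what a better one could do. We therefore ask how many clients *any* protocol must visit to solve (1) when it retains only about one model's worth of bits.

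Our main contribution answers this for single-index models, the basic setting in which the client side has to discover a feature. If $n$ i.i.d. clients take part in each round and $S$ bits are stored, then

$$nT\ \ge\ \tilde\Omega\big((d^2/S)^{k/2}\big). \tag{2}$$

Tildes hide powers of $\log d$. Nothing is assumed about the architecture, cut layer, optimizer, messages or running time. At $S=\tilde{\mathcal O}(d)$, the bound is the threshold $d^{k/2}$ known for statistical queries and low-degree polynomials. To our knowledge, it was not previously known for general bounded-memory algorithms at constant signal strength. We also find the level of heterogeneity at which the exponent begins to fall, and give a matching algorithm.

## 2. Related work

1. **SplitFed learning and auxiliary networks**

   The references [4,5] bound the gradients of the client-side and server-side losses separately. The reference [6] aligns the auxiliary network with the server and bounds the end-to-end gradient, up to the approximation error of that network. These are upper bounds for particular algorithms, and they leave the statistical cost of bounded storage open.

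2. **Learning with bounded storage**

   Raz [7] proved a conjecture of [8]: learning parities needs quadratic memory or exponentially many samples. The method was extended to problems with an extractor property in [9,10]. We borrow two of its ideas, the removal of exceptional computation paths and the use of a high moment to pay for the number of states. The extractor property is too weak in our setting. Informally, a spherical cap of measure $e^{-\ell}$ is biased by inputs of probability $e^{-\mathcal O(d/\ell)}$, so the method stops at linear memory.

   The reference [11] proves that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples in linear regression to accuracy $\epsilon$. Closest to our result, Dudeja and Hsu [12] prove memory–sample trade-offs for non-Gaussian component analysis through communication complexity. They allow several passes, but require a signal strength that vanishes polynomially in $d$. Our bounds are for one pass and constant signal strength.

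3. **Single-index models**

   The threshold $d^{k/2}$ for statistical queries and low-degree polynomials is due to [13], following [14]. The reference [15] explains why such bounds need not apply to SGD, and proves bounds for vanilla SGD under a condition on its gradient noise. Periodic models are hard under lattice assumptions [16].

   On the positive side, random input shifts make single-index models easy [17], temporal correlations make juntas easy [18], and local steps exploit client diversity in linear representation learning [19]. Our matching algorithm combines these ideas with a variant of the partial-trace estimator of [13] and the noisy power method [20]. The main novelty of this paper is the lower bound.

## 3. SplitFed Learning Scenario

**Data.** A unit vector $u\in\mathbb R^d$ is unknown. A known, non-constant link $f:\mathbb R\to[0,1]$ has a bounded continuous second derivative. Each client holds $b$ records. To generate them, draw independent $\zeta_0,\dots,\zeta_b\sim\mathcal N(0,I_d)$ and set

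$$x_j=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_j,\qquad y_j\sim\mathrm{Bernoulli}\big(f(\langle u,x_j\rangle)\big),\qquad j=1,\dots,b. \tag{3}$$

The labels are independent given the inputs. The client's own mean is $\sqrt\rho\,\zeta_0$, so $\rho\in[0,1/4]$ measures heterogeneity and $\rho=0$ is the i.i.d. case. The pooled input distribution is $\mathcal N(0,I_d)$ for every $\rho$.

Write $f=\sum_{j\ge0}f_jh_j$ in the orthonormal Hermite basis. The *generative exponent* [13] is

$$k=\min\{j\ge1:f_j\ne0\}.$$

Every $k$ occurs: take $f(z)=\frac12+c\,e^{z^2/2}\vartheta^{(k)}(z)$, where $\vartheta$ is a smooth even bump function and $c$ is small.

Norms and inner products of functions on $\mathbb R^d$ are taken under $\mathcal N(0,I_d)$, and $f_u(x)=f(\langle u,x\rangle)$. The excess risk of $F$ in (1) is $\|F-f_u\|^2$. A protocol *learns* if, for every $u$, its expected excess risk is at most half that of the best constant predictor.

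**Protocols.** In each of $T$ rounds the server samples $n$ new clients, so there are $N=nT$ visits. This is partial participation in a large population. Sampling with replacement from $m$ clients agrees with it except with probability $N^2/m$.

During a visit, the client and the server may exchange any messages and compute without limit, with any number $K$ of local steps. Between visits, the system retains $S$ bits.

Parallel rounds with averaging fit this description, because they can be simulated one client at a time with the current model and a running sum. At finite precision, the algorithms of [4,5] therefore need the storage of only a constant number of model copies, for any $n$ and $K$. For i.i.d. data, the description also covers returning clients who draw fresh records, provided their states are counted in $S$.

Algorithm 1 is the protocol that will attain our bounds. Its client-side model is $x\mapsto\langle w,x\rangle$ and its server-side model is $f$. Let $\kappa$ be the density of $\mathcal N(0,(1-d^{-1/2})I_d)$ with respect to $\mathcal N(0,I_d)$.

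**Algorithm 1** Single-copy SFL with auxiliary heads

```
At Server:
  Draw w uniformly from the unit sphere
  for t = 0, ..., T-1 do
      Sample n clients, broadcast w, and set sum ← 0
      for each sampled client in sequence do  sum ← sum + Client(w)
      w ← sum / ‖sum‖
  Output the predictor x ↦ f(⟨w, x⟩)

At Clients:
  Option L (linear head, fitted on one pair and used on another):
      a ← (y1 − y2) ⟨w, x1 − x2⟩
      return a (y3 − y4)(x3 − x4)
  Option Q (weighted quadratic head):
      return (y1 − f0) κ(x1) ⟨w, x1⟩ x1
```

## 4. Convergence rate analysis

The main theorem holds under three assumptions that are more general than (3).

**Assumption 1.** *(Hidden direction) Under a reference law $P_0$, an observation $\xi=(X,Y)$ consists of a standard Gaussian matrix $X\in\mathbb R^{d\times q}$ and an independent variable $Y$. Given $u$, the observations $\xi_0,\dots,\xi_{N-1}$ are independent, with density $L_u(\xi)=\Lambda_Y(X^\top u)$ with respect to $P_0$. Each $\Lambda_Y\ge0$ has Gaussian mean one.*

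**Assumption 2.** *(Bounded and smooth likelihood) Each $\Lambda_Y$ is twice continuously differentiable, and $\Lambda_Y$, $\|\nabla\Lambda_Y\|$ and $\|\nabla^2\Lambda_Y\|$ are at most $H$, where $H\ge1$.*

**Assumption 3.** *(Bounded storage) The protocol has states $M_t\in\{0,1\}^S$, with $M_0$ fixed and $M_{t+1}=U_t(M_t,\xi_t)$. Its output is a function of $M_N$. All maps are arbitrary measurable functions and may depend on an independent random seed.*

Let $a_j(Y)$ be the squared norm of the degree-$j$ Hermite component of $\Lambda_Y$. For $0\le x\le1$, put

$$\chi(x)=\sup_Y\sum_{j\ge1}a_j(Y)\,x^j .$$

### 4.1. Lower Bounds for Every Protocol

**Theorem 1.** *There is a universal constant $d_0$ for which the following holds. Under Assumptions 1, 2 and 3, let $S\ge d\ge d_0$, let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and define*

$$G=\lceil\log(dN)\rceil,\qquad \Theta=H^3G^{15}\,\frac{\sqrt S}{d}.$$

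*Suppose that $\Theta\le1$ and $N\chi(\Theta)\le1$. Let $\psi:\mathbb R\to\mathbb R$ have Gaussian mean zero and variance one. Then every output $F:\mathbb R^d\to\mathbb R$ with $\|F\|\le1$ satisfies*

$$\mathbb E\,\langle F,\psi_u\rangle^2\le\Theta/G .$$

Taking $\psi(z)=z$ shows that no estimate of $u$ has non-vanishing correlation with it. Taking $Y$ constant gives a bound for non-Gaussian component analysis.

The proof follows the posterior of $u$ given the states at *two* times. If these posteriors have bounded density, then a matrix of their low-degree moments grows very slowly. If that matrix is small, then $S$ bits can raise the density by a factor of only $e^{\mathcal O(\sqrt S)}$. Each statement supplies the hypothesis of the other, and an induction over time closes the argument.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Let $\rho=0$, $b=1$ and $f(z)=(1+\sin\omega z)/2$ with $\omega^2=d^{\varepsilon/40}$. For large $d$, every protocol that learns with $S\le d^{2-\varepsilon}$ has*

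$$nT\ge\exp\big(d^{\varepsilon/40}/2\big).$$

**Theorem 2.** *Fix $b$ and a link $f$ with generative exponent $k$. There is a constant $C$ such that, for large $d$, all $S\ge d$ and all $\rho\in[0,1/4]$, every protocol that learns has*

$$nT\ \ge\ \frac1{\log^Cd}\,\min\Big\{\Big(\frac{d^2}S\Big)^{k/2},\ \frac{1}{\rho^{2k-1}}\Big(\frac{d^2}S\Big)^{1/2}\Big\}.$$

*If $f$ is even, the second entry can be replaced by $\rho^{-2(k-1)}d^2/S$.*

**Corollary 2.** *For i.i.d. clients, (2) holds for every fixed link. In particular, $S=\tilde{\mathcal O}(d)$ forces $nT\ge\tilde\Omega(d^{k/2})$.*

### 4.2. Convergence of Algorithm 1

**Theorem 3.** *(a) Fix $b\ge4$ and an even link with generative exponent $k$. Let*

$$T=\lceil2\log d\rceil,\qquad n=\big\lceil\log^4d\cdot\min\{d^{k/2},\ d\rho^{-2(k-1)}\}\big\rceil .$$

*Use Option Q if the first entry is the smaller one, and Option L otherwise. Then Algorithm 1, run with $\mathcal O(d\log d)$ bits of storage, has expected excess risk $o(1)$ for every $u$.*

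*(b) For every link with Lipschitz constant at most $d$, some protocol with $\mathcal O(d^2\log^3d)$ bits has expected excess risk $o(1)$ after $\lceil d\log^2d\rceil$ visits.*

Part (b) shows that storage alone causes the lower bounds. It also shows that the exponent $2$ in Corollary 1 cannot be raised.

**Corollary 3.** *Fix $b\ge4$ and an even link. With $S=d\log^cd$ for any fixed $c>1$, the least number of visits with which a protocol can learn is*

$$nT=\tilde\Theta\big(\min\{d^{k/2},\ d\rho^{-2(k-1)}\}\big).$$

*For $\rho=d^{-\alpha}$ with $\alpha>0$, heterogeneity lowers the exponent exactly when $\alpha<\frac{k-2}{4(k-1)}$.*

## 5. Discussion and Conclusions

We studied what a sequential server with bounded storage can learn, over all choices of architecture, auxiliary network and optimizer.

### 5.1. Summary of Contributions

- **Lower-Bound Analysis:** Theorem 1 is an unconditional storage–sample trade-off for every smooth bounded likelihood with one hidden direction.
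- **Key Results:**
  - *I.I.D. Clients:* Single-copy storage raises the number of visits from $\tilde{\mathcal O}(d)$ to $\tilde\Omega(d^{k/2})$. For a periodic link, storage $d^{2-\varepsilon}$ raises it to $\exp(d^{\Omega(\varepsilon)})$.
  - *Non-I.I.D. Clients:* For even links, Corollary 3 gives the optimal rate at every level of heterogeneity in (3).

### 5.2. Implications

In the setting of Corollary 3, the question of speed-up raised in [5] has an exact answer up to logarithms. A round of Algorithm 1 can be spread over several smaller rounds by keeping its running sum. The speed-up in the number of clients is therefore linear until $T$ is polylogarithmic, and no protocol does better. Further local steps on the same records, larger auxiliary networks and server gradients cannot improve the exponent. Heterogeneity can improve it, and so can nearly quadratic storage.

Several cases remain open. We do not claim that (2) is tight for $S$ well above $d$. Our matching upper bound is for even links and a fixed number of records per client. The lower bound does not cover non-smooth links, or protocols that return to records they have not stored.

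## Appendix A. Proofs

We use the following standard facts. Matrix norms are operator norms.

- **(F1)** A polynomial $P$ of degree at most $j$ in independent signs or Gaussians satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$ [21].
- **(F2)** Let $X,X'$ be independent standard Gaussian vectors, $V$ a vector-valued $C^1$ Lipschitz map, and $\Psi$ convex. Then $\mathbb E\Psi(V(X)-\mathbb EV)\le\mathbb E\Psi\big(\frac\pi2\sum_aX'_a\partial_aV(X)\big)$ [22].
- **(F3)** If $g$ is a 1-Lipschitz function of a standard Gaussian vector and $0\le c<1/2$, then $\mathbb Ee^{cg^2}\le\exp\big(\frac c{1-2c}\mathbb Eg^2\big)$ [23].
- **(F4)** On symmetric matrices, $\operatorname{tr}\exp$ is convex and monotone, and $\operatorname{tr}e^{A+D}\le\operatorname{tr}(e^Ae^D)$. For standard Gaussians $X'_a$, $\mathbb E\operatorname{tr}\exp(\sum_aX'_aA_a)\le\operatorname{tr}\exp(\frac12\sum_aA_a^2)$ [24].
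- **(F5)** The entrywise product of positive semidefinite matrices $A$ and $Q$ is positive semidefinite, with norm at most $\|Q\|\max_iA_{ii}$ (Schur).

### Appendix A.1. Proof of Theorem 1

By conditioning on the seed, we may assume that the protocol is deterministic. Set

$$\lambda=4\sqrt S,\quad \ell=H\lambda,\quad \gamma=\frac{\sqrt S}N,\quad r=5G,\quad J=10G^2,\quad B=11G^3,$$

$$\delta=e^{-4G},\qquad \eta=e^{-G^2},\qquad \theta=\frac{4J\ell}d=\frac{160\,\Theta}{H^2G^{13}}.$$

Since $\chi$ has no constant term, $\chi(4\theta)\le(4\theta/\Theta)\chi(\Theta)$. For large $d_0$, the hypotheses therefore give

$$G^{15}\le\sqrt d\le\sqrt S,\qquad H\le4\ell\le d,\qquad \max\Big\{\eta,\frac1{4\ell}\Big\}\le\theta\le\frac1{3H^2B^4}, \tag{A1}$$

$$B^2\big(\chi(4\theta)+H^2\eta\big)\le\frac1{100N}. \tag{A2}$$

**Kernels on the cube.** We write $\int\cdot\,du$ for the average over $\{\pm d^{-1/2}\}^d$. A function $\mu\ge0$ on the cube is identified with the measure $\mu\,du$, whose mass is $|\mu|$. For a positive semidefinite kernel $Q(u,u')$, let $\|Q\|_\mu$ be the norm of its integral operator on $L^2(\mu)$. Products of kernels are entrywise, and $\preceq$ is the semidefinite order.

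Define

$$\tau(u,u')=\langle u,u'\rangle,\qquad e_A(u)=\prod_{i\in A}\sqrt d\,u_i,\qquad Z_j(u,u')=\sum_{|A|=j}e_A(u)e_A(u').$$

Let $c_0=1$. Let $c_j/c_{j-1}=\theta$ for $1\le j\le r$, and $c_j/c_{j-1}=1/(4\ell)$ for $r<j\le J$. Put

$$\mathcal K=\sum_{j\le J}c_jZ_j,\qquad \mathcal K_0=\sum_{j\le J}(4\ell)^{-j}Z_j .$$

The feature map $\varphi(u)=(\sqrt{c_{|A|}}\,e_A(u))_{|A|\le J}$ has kernel $\mathcal K$ and dimension $\Delta\le d^J\le e^{10G^3}$. The moment matrix of $\mu$ is

$$\Sigma(\mu)=\int\varphi\varphi^\top d\mu .$$

It is linear and monotone in $\mu$. It satisfies $\Sigma(1)\preceq I$ and $|\mu|\le\|\Sigma(\mu)\|=\|\mathcal K\|_\mu$.

**Lemma A1.** *Let $0\le\mu\le e^\ell$ and $\bar m=\max\{1,|\mu|\}$. Then $\|\mathcal K_0\|_\mu\le2e\bar m$. For $Q\in\{\mathcal K,\mathcal K_0\}$ and every $i\ge1$,*

$$\|\tau^i\|_\mu\le\|\tau^iQ\|_\mu\le(2\theta)^i\|Q\|_\mu+\eta\bar m .$$

**Proof.** The norm $\|Z_j\|_\mu$ is the supremum of $\int P^2d\mu$ over $P$ in the span of $\{e_A:|A|=j\}$ with $\|P\|_2=1$. By Hölder's inequality and (F1),

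$$\|Z_j\|_\mu\le\|\mu\|_{\ell/(\ell-1)}\,(2\ell)^j\le e\bar m(2\ell)^j. \tag{A3}$$

Summing over $j$ proves the first claim.

Multiplying out the characters gives

$$\tau Z_j=\frac{j+1}dZ_{j+1}+\frac{d-j+1}dZ_{j-1}.$$

Write $Q=\sum_{j\le J}\tilde c_jZ_j$, with $\tilde c_{-1}=\tilde c_{J+1}=0$. For $1\le j\le J$, the ratio $\tilde c_j/\tilde c_{j-1}$ lies in $[1/(4\ell),\theta]$. So for $j\le J$, the coefficient of $Z_j$ in $\tau Q$ is

$$\frac jd\tilde c_{j-1}+\frac{d-j}d\tilde c_{j+1}\le\Big(\frac{4J\ell}d+\theta\Big)\tilde c_j=2\theta\tilde c_j .$$

Hence $\tau Q\preceq2\theta Q+\tilde c_JZ_{J+1}$. By (F5), multiplication by $\tau$ preserves this order and does not increase norms. Iterating, and using $2\theta\le1/2$,

$$\|\tau^iQ\|_\mu\le(2\theta)^i\|Q\|_\mu+2\tilde c_J\|Z_{J+1}\|_\mu .$$

Since $\tilde c_J\le(4\ell)^{r-J}$, (A3) bounds the last term by $e(4\ell)^{r+1}2^{-J}\bar m$. This is at most $\eta\bar m$ because $4\ell\le e^G$. Finally, $Z_0\preceq Q$ gives $\tau^i\preceq\tau^iQ$. □

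The next lemma shows that a fresh observation hardly changes the moment matrix of a measure with bounded density.

**Lemma A2.** *Let $0\le\mu\le e^\ell$ and $\|\Sigma(\mu)\|\le B$. For $\xi\sim P_0$, the function $\mu_\xi(u)=\mu(u)L_u(\xi)$ satisfies*

$$\mathbb E\operatorname{tr}e^{\Sigma(\mu_\xi)}\le(1+1/N)\operatorname{tr}e^{\Sigma(\mu)}.$$

**Proof.** Fix $Y$ and take expectations over $X$. Define $\Phi:L^2(\mu)\to\mathbb R^\Delta$ by $\Phi g=\int\varphi g\,d\mu$. Then $\|\Phi\|^2\le B$, and $\Phi^*\Phi$ has kernel $\mathcal K$. The increment

$$D=\Sigma(\mu_\xi)-\Sigma(\mu)=\Phi\operatorname{diag}(L_u-1)\Phi^*$$

has mean zero.

Mehler's formula gives $\mathbb E(L_u-1)(L_{u'}-1)=\sum_{j\ge1}a_j(Y)\tau^j$. Thus $\mathbb ED^2=\Phi\big[\sum_ja_j(Y)\tau^j\mathcal K\big]\Phi^*$. Since $\sum_ja_j(Y)\le H^2$, Lemma A1 and (A2) yield

$$\|\mathbb ED^2\|\le B^2\big(\chi(2\theta)+H^2\eta\big)\le\frac1{100N}. \tag{A4}$$

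Next let $a$ range over the entries of $X$. Then

$$\sum_a(\partial_aD)^2=\Phi\big[\langle\nabla\Lambda_Y(X^\top u),\nabla\Lambda_Y(X^\top u')\rangle\,\tau\mathcal K\big]\Phi^*.$$

By (F5), Lemma A1 and (A1), its norm is at most $3\theta H^2B^2\le B^{-2}$ for every $X$. Facts (F2) and (F4) now give $\mathbb E\operatorname{tr}e^{BD}\le e^{\pi^2/8}\Delta$.

Every real $x$ satisfies $e^x\le1+x+x^2+e^{1-B}e^{Bx}$, as one sees by treating $x\le1$ and $x>1$ separately. Therefore

$$\mathbb Ee^D\preceq\Big(1+\frac1{100N}+e^{3-B}\Delta\Big)I\preceq(1+1/N)I .$$

The inequality $\operatorname{tr}e^{\Sigma(\mu)+D}\le\operatorname{tr}(e^{\Sigma(\mu)}e^D)$ finishes the proof. □

In the other direction, a small moment matrix means that reweighting one observation can favor only a few directions.

**Lemma A3.** *Let $0\le\mu\le\delta e^\ell$ and $\|\Sigma(\mu)\|\le B$. For every probability density $g$ with respect to $P_0$, the set*

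$$E=\Big\{u:\int L_u\,g^{1-1/\lambda}\,dP_0>e^\gamma\Big\}$$

*has $\mu(E)\le\delta$.*

**Proof.** Suppose not, and let $\nu=\mu1_E/\mu(E)$. Then $\nu$ is a probability density bounded by $e^\ell$.

For a unit vector $v$, the function $P(u)=\langle v,u\rangle^r$ has degree at most $r$. So $P=\langle\alpha,\varphi\rangle$ for a vector $\alpha$ with

$$\|\alpha\|^2\le\theta^{-r}\|P\|_2^2\le\big(2r/(d\theta)\big)^r,$$

where the last step is (F1). Since $\int P^2d\mu\le B\|\alpha\|^2$ and $B/\delta\le e^r$, Jensen's inequality gives

$$\int\langle v,u\rangle^2d\nu\le(B/\delta)^{1/r}\frac{2r}{d\theta}\le\frac e{4G\ell}\le\frac1{3\ell}. \tag{A5}$$

Fix $Y$ and let $V(X)=\int(L_u-1)\,d\nu$, which has mean zero. By (A5) and Assumption 2, the Hessian of $V$ has norm at most $H/(3\ell)=1/(3\lambda)$. The Euclidean length $|\nabla V|$ is therefore $1/(3\lambda)$-Lipschitz.

The degree-$j$ Hermite component of $V$ has squared norm $a_j(Y)\iint\tau^jd\nu\,d\nu$. Lemma A1 with $Q=\mathcal K_0$ bounds the double integral by $2e(2\theta)^j+\eta$. Also $\sum_jja_j(Y)=\mathbb E\|\nabla\Lambda_Y\|^2\le H^2$. Hence, by (A2),

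$$\mathbb E|\nabla V|^2=\sum_jja_j(Y)\iint\tau^jd\nu\,d\nu\le2e\chi(4\theta)+H^2\eta\le\frac1{12N}.$$

We now use the second-order concentration argument of [25]. Apply (F2), and then (F3) to $3\lambda|\nabla V|$ with $c=\pi^2/72<1/4$:

$$\mathbb E(1+V)^\lambda\le\mathbb Ee^{\lambda V}\le\mathbb Ee^{\pi^2\lambda^2|\nabla V|^2/8}\le e^{3\lambda^2\mathbb E|\nabla V|^2}\le e^{\lambda\gamma}.$$

This holds for every $Y$. Hölder's inequality then gives

$$\iint L_u\,g^{1-1/\lambda}\,dP_0\,d\nu\le\|1+V\|_{L^\lambda(P_0)}\le e^\gamma .$$

This is impossible, because $\nu$ is supported on $E$. □

**Conditioning on a later state.** Let $\mathbb E_0$ denote expectation when all observations are drawn from $P_0$. The true probability of an event $\mathcal E$ determined by $(u,\xi_{<t})$ is

$$\mathbb P(\mathcal E)=\mathbb E_0\int1_{\mathcal E}\prod_{i<t}L_u(\xi_i)\,du .$$

Let $p_{i,t}(a,a')$ be the probability under $P_0$ that the protocol moves from state $a$ at time $i$ to state $a'$ at time $t$. Abbreviate $p_{i,t}=p_{i,t}(M_i,M_t)$, which is almost surely positive. For $i<t$, define

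$$g_{i,t}(\xi)=\frac{p_{i+1,t}(U_i(M_i,\xi),M_t)}{p_{i,t}},\qquad R_{i,t}(u)=\int L_u\,g_{i,t}^{\,1-1/\lambda}\,dP_0 .$$

Both functions are determined by $(M_i,M_t)$. Under $\mathbb E_0$, the function $g_{i,t}$ is the conditional density of $\xi_i$ given $(\xi_{<i},M_t)$.

**Lemma A4.** *For every $u$ and all $s\le t$,*

$$\mathbb E_0\Big[\prod_{i=s}^{t-1}L_u(\xi_i)\,1\{R_{i,t}(u)\le e^\gamma\}\ \Big|\ \xi_{<s},M_t\Big]\le p_{s,t}^{-1/\lambda}\,e^{(t-s)\gamma}.$$

**Proof.** The product $\prod_{i=s}^{t-1}g_{i,t}(\xi_i)$ telescopes to $1/p_{s,t}$. The product in the lemma therefore equals

$$p_{s,t}^{-1/\lambda}\prod_{i=s}^{t-1}L_u(\xi_i)\,g_{i,t}(\xi_i)^{-1/\lambda}\,1\{R_{i,t}(u)\le e^\gamma\}.$$

Given $(\xi_{<i},M_t)$, the factors before the $i$-th are determined. The $i$-th factor has conditional mean $R_{i,t}(u)1\{R_{i,t}(u)\le e^\gamma\}\le e^\gamma$. Integrate out the factors from last to first. □

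**The good events.** We define decreasing events $\mathcal A_t$, determined by $(u,\xi_{<t})$, starting from the sure event $\mathcal A_0$. Given $\mathcal A_{t-1}$, put, for $0\le s\le t$,

$$\mu^-_{s,t}(u)=\mathbb E_0\Big[1_{\mathcal A_{t-1}}\prod_{i<t}L_u(\xi_i)\ \Big|\ M_s,M_t\Big].$$

Let $\mathcal A_t$ be the event that $\mathcal A_{t-1}$ holds together with the following conditions:

- **(a)** $\|\Sigma(\mu^-_{s,t})\|\le B$ for all $s\le t$;
- **(b)** $R_{s,t}(u)\le e^\gamma$ for all $s<t$;
- **(c)** $p_{s,t}\ge e^{-4S}$ for all $s<t$.

Define $\mu_{s,t}$ like $\mu^-_{s,t}$, with $\mathcal A_t$ in place of $\mathcal A_{t-1}$. In particular $\mu_{0,0}=1$. We have $\mu_{s,t}\le\mu^-_{s,t}$, and $\mu_{s,t}=0$ whenever $\|\Sigma(\mu^-_{s,t})\|>B$. Thus

$$\|\Sigma(\mu_{s,t})\|\le B\quad\text{always}. \tag{A6}$$

**Step 1: the densities are bounded.** The event $\mathcal A_t$ includes (b) and (c) at both times $s$ and $t$. Hence $1_{\mathcal A_t}\prod_{i<t}L_u(\xi_i)\le W_{0,s}W_{s,t}$, where

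$$W_{s,t}=1\{p_{s,t}\ge e^{-4S}\}\prod_{i=s}^{t-1}L_u(\xi_i)\,1\{R_{i,t}(u)\le e^\gamma\}.$$

Lemma A4 gives $\mathbb E_0[W_{s,t}\mid\xi_{<s},M_t]\le e^{4S/\lambda+(t-s)\gamma}$. The variable $W_{0,s}$ is determined by $\xi_{<s}$, which is independent of $M_t$ given $M_s$. So Lemma A4 also gives $\mathbb E_0[W_{0,s}\mid M_s,M_t]\le e^{4S/\lambda+s\gamma}$. Together,

$$\mu_{s,t}\le e^{8S/\lambda+N\gamma}=e^{3\sqrt S}. \tag{A7}$$

Now fix $s$, and write $s\wedge t=\min\{s,t\}$. Let $\mathcal F_t=\sigma(M_{s\wedge t},M_t)$, $\nu_t=\mu_{s\wedge t,t}$ and $\nu_t^-=\mu^-_{s\wedge t,t}$. The field $\mathcal F_{t+1}$ is contained in $\sigma(\mathcal F_t,\xi_t)$, and $\xi_t$ is independent of the past under $\mathbb E_0$. Therefore

$$\nu^-_{t+1}(u)=\mathbb E_0\big[\nu_t(u)L_u(\xi_t)\mid\mathcal F_{t+1}\big]. \tag{A8}$$

Combining this with (A7), $L_u\le H$ and $\log(H/\delta)\le5G\le\sqrt S$, we obtain

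$$\mu^-_{s,t}\le He^{3\sqrt S}\le\delta e^\ell. \tag{A9}$$

**Step 2: the moment matrices are small.** By (A6) and (A7), Lemma A2 applies to every $\nu_t$. Using (A8), convexity and monotonicity,

$$\mathbb E_0\operatorname{tr}e^{\Sigma(\nu_{t+1})}\le\mathbb E_0\operatorname{tr}e^{\Sigma(\nu^-_{t+1})}\le(1+1/N)\,\mathbb E_0\operatorname{tr}e^{\Sigma(\nu_t)}.$$

Since $\Sigma(\nu_0)\preceq I$, it follows for all $s\le t\le N$ with $t\ge1$ that

$$\mathbb E_0\operatorname{tr}e^{\Sigma(\mu^-_{s,t})}\le e^2\Delta. \tag{A10}$$

**Step 3: the good events are likely.** If $\mathcal E$ is determined by $(u,M_s,M_t)$, then $\mathbb P(\mathcal A_{t-1}\cap\mathcal E)=\mathbb E_0\int1_{\mathcal E}\,d\mu^-_{s,t}$. We bound the three ways in which $\mathcal A_{t-1}$ can hold while $\mathcal A_t$ fails at the pair $(s,t)$.

*Failure of (a).* Use $|\mu|\le\|\Sigma(\mu)\|$ and $x1\{x>B\}\le Be^{x-B}$. By (A10), the probability is at most $Be^{2-B}\Delta\le\delta$.

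*Failure of (b) while (a) holds.* Fix $(M_s,M_t)$. By (A9), Lemma A3 applies with $\mu=\mu^-_{s,t}$ and $g=g_{s,t}$. The probability is at most $\delta$.

*Failure of (c) while (b) holds for all indices.* Condition on $(u,\xi_{<s})$ and sum Lemma A4 over the at most $2^S$ values of $M_t$ with $p_{s,t}<e^{-4S}$. The probability is at most

$$2^S\,e^{-4S(1-1/\lambda)}\,e^{\sqrt S}\le e^{-S}\le\delta .$$

A union bound gives $\mathbb P(\mathcal A_N^c)\le3N(N+1)\delta\le1/d$.

**Step 4: the output is uninformative.** The Gram kernel $\langle\psi_u,\psi_{u'}\rangle$ is a convex combination of the kernels $\tau^j$ with $j\ge1$. By Lemma A1 and (A6), its norm on $L^2(\mu_{N,N})$ is at most $3\theta B$. The output $F$ is determined by $M_N$ and has $\|F\|\le1$. Hence

$$\mathbb E\langle F,\psi_u\rangle^2\le\mathbb E_0\int\langle F,\psi_u\rangle^2d\mu_{N,N}+\frac1d\le3\theta B+\frac1d\le\frac\Theta G .$$

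This proves Theorem 1. □

### Appendix A.2. Proofs of Corollary 1 and Theorem 2

Let $\sigma^2$ be the Gaussian variance of $f$, which is the excess risk of the best constant predictor. Let $\psi=(f-f_0)/\sigma$. For a predictor $F$, let $\bar F=(F-f_0)/\|F-f_0\|$, or $\bar F=0$ if $F=f_0$. Then

$$\|F-f_u\|^2\ge\sigma^2\big(1-\langle\bar F,\psi_u\rangle^2\big).$$

So a protocol does not learn when the hypotheses of Theorem 1 hold.

**Proof of Corollary 1.** We may increase $S$ to $\lfloor d^{2-\varepsilon}\rfloor$. Here $\Lambda_Y(z)=1\pm\sin\omega z$. We can take $H=\omega^2$, and $\chi(x)=e^{-\omega^2}\sinh(\omega^2x)$. If $N\le e^{\omega^2/2}$ and $d$ is large, then $G\le\omega^2$ and

$$\Theta\le d^{18\varepsilon/40-\varepsilon/2}\le1/2 .$$

Hence $N\chi(\Theta)\le1$, and Theorem 1 applies. □

**Proof of Theorem 2.** Constants in this proof depend only on $f$ and $b$. Reveal $X=(\zeta_0,\dots,\zeta_b)$ and $Y=(y_1,\dots,y_b)$ to the protocol, which can only help it. Under $P_0$, give $Y$ its true marginal law $P(Y)$, which does not depend on $u$. With $\pi_1=f$ and $\pi_0=1-f$, Assumption 1 holds for

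$$\Lambda_Y(w)=\frac1{P(Y)}\prod_{l=1}^b\pi_{y_l}(z_l),\qquad z_l=\sqrt\rho\,w_0+\sqrt{1-\rho}\,w_l .$$

Each $P(Y)$ is positive and continuous in $\rho\in[0,1/4]$. So Assumption 2 holds with $H=\mathcal O(1)$.

Let $\tilde f=f-f_0$. For $0\le i<k$, the Hermite addition formula gives

$$\phi_i(w_0):=\mathbb E_{w_1}\big[h_i(w_1)\tilde f(z_1)\big]=\sum_{j\ge k}f_j\binom ji^{1/2}(1-\rho)^{i/2}\rho^{(j-i)/2}h_{j-i}(w_0). \tag{A11}$$

By (F1), $\|h_j\|_4\le3^{j/2}$. Since $3\rho\le3/4$, we get $\|\phi_i\|_4=\mathcal O(\rho^{(k-i)/2})$.

Consider the Hermite coefficient of $\Lambda_Y$ at a multi-index $(i_0,\dots,i_b)$ of total degree $j$, where $1\le j<k$. Write each $\pi_{y_l}$ as a constant plus or minus $\tilde f$, and expand the product.

- The constant term contributes zero.
- A term with one factor $\tilde f(z_l)$ has only components of degree at least $k$, and contributes zero.
- For a term containing two factors $\tilde f(z_l)$ and $\tilde f(z_{l'})$, integrate over $w_1,\dots,w_b$ first. The other factors are bounded, so the contribution is $\mathcal O(\mathbb E|h_{i_0}\phi_{i_l}\phi_{i_{l'}}|)=\mathcal O(\rho^{k-j/2})$.

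Thus $a_j(Y)=\mathcal O(\rho^{2k-j})$ for $j<k$, and

$$\chi(x)=\mathcal O\Big(x^k+\sum_{1\le j<k}\rho^{2k-j}x^j\Big).$$

Treating $x\le\rho$ and $x>\rho$ separately gives $\chi(x)=\mathcal O(x^k+\rho^{2k-1}x)$. If $f$ is even, then $\Lambda_Y$ is even and $a_1(Y)=0$. In that case $\chi(x)=\mathcal O(x^k+\rho^{2k-2}x^2)$.

Suppose that $N\ge1$ is below the bound claimed in Theorem 2. Then $N\le d^{k/2}$, so $\Theta=\mathcal O(\log^{15}d\cdot\sqrt S/d)$. Also $d^2/S\ge\log^{2C/k}d$. For $C$ large enough, both $\Theta\le1$ and $N\chi(\Theta)\le1$ follow, and the protocol does not learn. Corollary 2 is the case $\rho=0$. □

### Appendix A.3. Proof of Theorem 3

**Part (a).** A client returns $Aw$, where $A$ is a random matrix determined by its records. We first show that

$$\mathbb EA=\beta(uu^\top+cI),\qquad |c|=\mathcal O(d^{-1/2}),\qquad \mathbb E(a^\top Aw)^2=\mathcal O(1) \tag{A12}$$

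for all unit vectors $a$ and $w$, with $n\beta^2=\Omega(d\log^4d)$.

*Option L.* Here $A=D_2D_1^\top$, with $D_j=(y_{2j-1}-y_{2j})(x_{2j-1}-x_{2j})$. Given $\zeta_0$, the vectors $D_1$ and $D_2$ are independent, with mean $2\sqrt{1-\rho}\,\phi_1(\langle u,\zeta_0\rangle)\,u$. So $c=0$, and (A11) gives

$$\beta=4(1-\rho)\,\mathbb E\phi_1^2\ge4(1-\rho)^2kf_k^2\rho^{k-1}.$$

The two input differences are independent Gaussians with covariance at most $2I$. Hence $\mathbb E(a^\top Aw)^2\le4$.

*Option Q.* Here $A=(y_1-f_0)\kappa(x_1)x_1x_1^\top$. For $z\sim\mathcal N(0,1)$ and $|v-1|<1$, put

$$Q(v)=\mathbb E\tilde f(\sqrt v\,z)=\sum_{j\ge k/2}f_{2j}\frac{(2j-1)!!}{\sqrt{(2j)!}}(v-1)^j .$$

Take $v=1-d^{-1/2}$. The weight $\kappa$ changes the input law to $\mathcal N(0,vI)$, so

$$\mathbb EA=vQ(v)I+2v^2Q'(v)uu^\top .$$

Since $f_k\ne0$, the magnitude of $\beta$ is of order $d^{-(k-2)/4}$, and $|c|=\mathcal O(d^{-1/2})$. Moreover, $\mathbb E\kappa^4=[v^3(4-3v)]^{-d/2}=\mathcal O(1)$. The Cauchy–Schwarz inequality gives the last bound in (A12).

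*The iteration.* In each round, the new vector is proportional to

$$\langle u,w\rangle u+cw+\mathbf e,$$

where $\mathbf e$ is the sampling error divided by $\beta$. Conditionally on $w$, (A12) gives $\mathbb E\|\mathbf e\|^2=\mathcal O(\log^{-4}d)$ and $\mathbb E\langle u,\mathbf e\rangle^2=\mathcal O(d^{-1}\log^{-4}d)$.

Let $\varsigma=1/\log d$. By Markov's inequality and a union bound, with probability $1-o(1)$, every round has

$$\|\mathbf e\|\le\varsigma/2,\qquad |\langle u,\mathbf e\rangle|\le\varsigma/(2\sqrt d).$$

The numbers $n$ and $1/|\beta|$ are polynomial in $d$, and with probability $1-o(1)$ so are all returned entries. Rounding to $\mathcal O(\log d)$ bits per coordinate therefore preserves these bounds with $\varsigma$ in place of $\varsigma/2$.

Let $\alpha=|\langle u,w\rangle|$. Initially $\alpha\ge10\varsigma/\sqrt d$ with probability $1-o(1)$. Whenever this inequality holds, the new vector has a component of size at least $0.8\alpha$ along $u$, and at most $2\varsigma$ orthogonal to $u$. After normalization,

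$$\alpha^{\rm new}\ge\min\{1/2,\ \alpha/(5\varsigma)\}.$$

So $\alpha\ge1/2$ after $\lceil\log d\rceil$ rounds. After every later round, the tangent of the angle between $w$ and $\pm u$ is at most $5\varsigma$. Since $f$ is even, Lipschitz and bounded, the expected excess risk is $o(1)$.

**Part (b).** Store one record from each of $\lceil d\log^2d\rceil$ clients, with $\mathcal O(\log d)$ bits per coordinate. Minimize the empirical squared loss of $f_w$ over a $d^{-2}$-net of the sphere with $e^{\mathcal O(d\log d)}$ points.

By Hoeffding's inequality, with probability $1-o(1)$, all these empirical losses are within $\mathcal O(1/\sqrt{\log d})$ of their expectations. The Lipschitz bound makes the errors from the net and from rounding $o(1)$. The expected excess risk is therefore $o(1)$. □

Corollary 3 follows from Theorem 2 and Theorem 3(a).
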